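# Leakage Envelopes under Bounded Post-Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise maximal leakage (PML) envelope is the largest leakage that a post-processing of a mechanism's output can produce with probability $\delta$. We ask what such a post-processing costs in random bits and in output symbols. For every finite mechanism, we show that the two resources act through a single effective alphabet size, which reduces the problem to channel coding with a false-alarm constraint. For $n$ i.i.d. records, we obtain a single-letter formula for the resource-bounded envelope. It is accurate to $O(\log n)$, uniformly in both resources and in $\delta\le 1/2$. The formula gives the exact rates of randomness and output needed to reach the envelope, and the second-order asymptotics of the deterministic envelope. Under the worst-case prior, the bounded-output envelope is, to the same accuracy, a Legendre transform of maximal $(\alpha,\beta)$-leakage. We evaluate the results for randomized response and for PML-extremal mechanisms.

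## I. Introduction

A privacy guarantee that fails with small probability is easy to interpret, but it may not survive further processing. Merging outputs can increase the probability of a large privacy loss. This happens for probabilistic differential privacy [4] and for *pointwise maximal leakage* (PML) [3]. Saeidian, Pinzón and Palamidessi [1] addressed the problem by introducing the *PML envelope* $\varepsilon_c(\delta)$, the largest $\delta$-quantile of PML over all post-processings of the output.

The envelope places no limit on the post-processing. The authors of [1] suggest $k$-ary post-processings as a model of a weaker adversary, and they work out the binary case. Saeidian [2] considers deterministic post-processings of the Gaussian mechanism and asks when these reach the envelope. Randomness can matter, even though the adversary's coins are independent of the secret.

**Example 1.** Let $Y=X$ have distribution $(\frac12,\frac16,\frac16,\frac16)$, and let $\delta=\frac34$. Under a deterministic map, the image of the first letter has probability at least $\frac12$ and PML at most $\log 2$. The $\delta$-quantile is therefore at most $\log 2$. Now roll a die when $Y=1$. Report each of $2,3,4$ on one face, and report $1$ on the other three. Leave the other values of $Y$ unchanged. The outputs $2,3,4$ then have total probability $\frac34$, and each has PML $\log 4$.

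We therefore study two quantitative questions that, to our knowledge, have not been considered:

1. How much leakage can be produced with $k$ output symbols and a seed taking $r$ values?
2. How large must $k$ and $r$ be to reach the envelope?

### A. Contributions

We define the bounded envelope $\varepsilon_{k,r}(\delta)$ and show that it is governed by
$$M_\delta=\min\{k-1,\lceil r\delta/q_\delta\rceil\},$$
where $q_\delta$ is the lower $\delta$-quantile of $P_Y(Y)$ (Theorem 1). A shortage of coins thus has the same effect as a shortage of output symbols.

Our main result (Theorem 2) concerns a mechanism applied independently to $n$ i.i.d. records. Uniformly in $k$, $r$ and $\delta\le\frac12$,
$$\varepsilon^{(n)}_{k,r}(\delta)=\min_{0\le a\le b\le1}\Big[nG(a,b)+a\log M_\delta+b\log\frac1\delta\Big]+O(\log n),$$
where $G$ is an explicit Rényi-type function of one record. The three general upper bounds in [1] correspond to the corners of the triangle $0\le a\le b\le1$. The whole triangle gives a matching characterization.

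For fixed $\delta$, suppose the adversary has $R$ nats of output and $\rho$ nats of randomness per record. Then the leakage per record tends to
$$\min_{1\le\alpha\le\infty}\Big[\frac1\alpha\min\{R,\,H(Y)+\rho\}+\Big(1-\frac1\alpha\Big)C_\alpha\Big],\tag{1}$$
where $C_\alpha$ is the Rényi capacity of the mechanism. The prior enters only through $H(Y)$.

The rate of the full envelope is reached exactly when $R\ge R_\star$ and $\rho\ge R_\star-H(Y)$ (Theorem 3). Here $R_\star$ is the critical rate above capacity of Joudeh and Tan [9]. At the level of rates, this answers the question of [2] for finite memoryless mechanisms. We also treat exponentially small $\delta$, and show that coins stop helping beyond an explicit exponent.

Finally, maximizing over all priors gives a coding theorem for the maximal $(\alpha,\beta)$-leakage of Gilani et al. [6] (Theorem 4).

## II. Background

### A. Notation

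Alphabets are finite and logarithms are natural. We write $W(y|x)$ for the mechanism and $Q=P_Y$ for its output distribution. The prior has full support, and outputs with $Q(y)=0$ are discarded. We use $[k]=\{1,\dots,k\}$ and $[t]^+=\max\{t,0\}$. A subscript $V$ on an entropy, mutual information or expectation specifies the distribution of $(X,Y)$.

### B. PML and Its Envelope

For a post-processing $Z$ of $Y$, the PML of an outcome and the PML $\delta$-quantile are
$$\ell(z)=\log\max_x\frac{P_{Z|X=x}(z)}{P_Z(z)},\qquad \bar\varepsilon_Z(\delta)=\max\{t:\mathbb P\{\ell(Z)\ge t\}\ge\delta\}.$$
For $\delta\in(0,1)$, the envelope is $\varepsilon_c(\delta)=\sup_Z\bar\varepsilon_Z(\delta)$, taken over finite $Z$ with $X-Y-Z$ [1, Thm. 2].

Let $\ell_{\max}=\max_y\ell(y)$, and let $\mathcal L=\log\sum_y\max_xW(y|x)$ be the maximal leakage [5]. If $Z$ has $k$ outcomes, the bounds of [1] give
$$\bar\varepsilon_Z(\delta)\le\min\Big\{\ell_{\max},\ \mathcal L+\log\frac1\delta,\ \log\frac k\delta\Big\}.\tag{2}$$

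### C. A Two-Parameter Family of Leakage Measures

Let $V$ range over the distributions on $\{(x,y):W(y|x)>0\}$, and define
$$\begin{aligned}
f_1(V)&=H_V(Y|X)+\mathbb E_V\log W(Y|X),\\
f_2(V)&=H_V(Y)+\mathbb E_V\log W(Y|X),\\
f_3(V)&=\mathbb E_V\log\big(W(Y|X)/Q(Y)\big).
\end{aligned}$$
These functions are continuous and concave, and
$$f_2-f_1=I_V(X;Y),\qquad f_3-f_2=D(V_Y\|Q).\tag{3}$$
For $0\le a\le b\le1$, set
$$G_Q(a,b)=\max_V\big[af_1(V)+(b-a)f_2(V)+(1-b)f_3(V)\big].\tag{4}$$
This definition makes sense for any positive reference distribution $Q$. We omit the subscript when $Q=P_Y$.

**Lemma 1.** *Let $\alpha=1/a$ and $\beta=1/b$. For $a>0$,*
$$G_Q(a,b)=\max_P\frac1\beta\log\sum_yQ(y)^{1-\beta}\Big(\sum_xP(x)W(y|x)^\alpha\Big)^{\beta/\alpha},$$
*where $P$ ranges over distributions on $\mathcal X$. For $a=0<b$, the last factor is replaced by $\max_xW(y|x)^\beta$. Moreover, $G_Q(0,0)=\max_{x,y}\log(W(y|x)/Q(y))$.*

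*Proof:* See Appendix A. ∎

In particular,
$$G(0,0)=\ell_{\max},\quad G(0,1)=\mathcal L,\quad G(1,1)=0,\quad G(a,1)=(1-a)C_{1/a},$$
where $C_\alpha$ is the Rényi capacity of order $\alpha$ [10] and $C_\infty=\mathcal L$.

For positive $W$, $\alpha>1$ and $1\le\beta\le\alpha$, the formula for maximal $(\alpha,\beta)$-leakage in [6, Thm. 1 and Prop. 1] reads
$$\Big(1-\frac1\alpha\Big)\mathcal L_{\alpha,\beta}=\max_{x'}G_{W(\cdot|x')}\Big(\frac1\alpha,\frac1\beta\Big).\tag{5}$$

## III. Bounded Post-Processing and the Effective Alphabet Size

**Definition 1 (Bounded envelope).** Let $k\ge2$ and $r\ge1$ be integers. Let $U$ be uniform on $[r]$ and independent of $(X,Y)$. Define
$$\varepsilon_{k,r}(\delta)=\sup_{h:\mathcal Y\times[r]\to[k]}\bar\varepsilon_{h(Y,U)}(\delta).$$
The value $k=\infty$ allows any finite output alphabet, and $r=\infty$ allows any kernel $P_{Z|Y}$.

Thus $\varepsilon_{\infty,\infty}$ is the envelope, $\varepsilon_{2,\infty}$ is the binary envelope of [1], and $\varepsilon_{\infty,1}$ is the deterministic envelope of [2].

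We compare these quantities with a coding problem. For $M\in\{1,2,\dots,\infty\}$, let
$$F_Q(M,\delta)=\log\max_{\mathcal C,w}\frac1\delta\sum_yw(y)\max_{x\in\mathcal C}W(y|x).\tag{6}$$
The maximum is over codebooks $\mathcal C\subseteq\mathcal X$ with $1\le|\mathcal C|\le M$ and tests $w:\mathcal Y\to[0,1]$ with $\sum_yw(y)Q(y)\le\delta$.

To interpret (6), consider a receiver that attempts to decode $y$ with probability $w(y)$, and whose false-alarm probability under $Q$ is at most $\delta$. The sum in (6) is the sum of the codewords' correct-decoding probabilities.

The function $F=F_Q$ is non-decreasing in $M$ and constant for $M\ge|\mathcal X|$. Enlarging the set of tests gives
$$F(M,\gamma)\le F(M,\delta)+\log(\delta/\gamma),\qquad 0<\gamma\le\delta.\tag{7}$$

**Theorem 1.** *For every $P_{XY}$, all $k,r$, all $\delta\in(0,1)$ and all $q>0$, the following hold.*

*(i) $\varepsilon_{k,r}(\delta)\le F(k,\delta)$.*

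*(ii) If $0<\gamma\le\delta/2$ and $\mathbb P\{Q(Y)<q\}\le\delta-\gamma$, then*
$$\varepsilon_{k,r}(\delta)\le F\big(\min\{k-1,\lceil r\gamma/q\rceil\},\gamma\big).$$

*(iii) If $\mathbb P\{Q(Y)\le q\}\ge\delta$, then*
$$\varepsilon_{k,r}(\delta)\ge F\big(\min\{k-1,\lceil r\delta/q\rceil\},\delta\big)-\log\Big(3+\frac q{r\delta}\Big).$$

*Proof:* Fix an admissible $Z$. Put $\varepsilon=\bar\varepsilon_Z(\delta)$ and $\mathcal B=\{z:\ell(z)\ge\varepsilon\}$, so that $P_Z(\mathcal B)\ge\delta$. We claim that, for any $\gamma>0$,
$$\mathcal A\subseteq\mathcal B,\quad P_Z(\mathcal A)\ge\gamma\quad\Longrightarrow\quad\varepsilon\le F(|\mathcal A|,\gamma).\tag{8}$$
For each $z\in\mathcal A$, choose $x_z$ attaining $\ell(z)$, and let $\mathcal C=\{x_z:z\in\mathcal A\}$. The test $w(y)=\gamma P_{Z|Y=y}(\mathcal A)/P_Z(\mathcal A)$ has $Q$-mean $\gamma$, and
$$\sum_yw(y)\max_{x\in\mathcal C}W(y|x)\ge\frac\gamma{P_Z(\mathcal A)}\sum_{z\in\mathcal A}P_{Z|X=x_z}(z)\ge\gamma e^\varepsilon.$$
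This proves (8).

(i) Apply (8) with $\mathcal A=\mathcal B$ and $\gamma=\delta$.

(ii) If $|\mathcal B|=k$, remove its least likely symbol, which leaves at least half its mass. Otherwise keep all of $\mathcal B$. In both cases (8) gives $\varepsilon\le F(k-1,\gamma)$.

Now let $r$ be finite. A symbol with $P_Z(z)<q/r$ can be produced only by outcomes with $Q(y)<q$. Such symbols have total mass at most $\delta-\gamma$. Hence the symbols of $\mathcal B$ with $P_Z(z)\ge q/r$ have total mass at least $\gamma$. Some collection of at most $\lceil r\gamma/q\rceil$ of them already has mass at least $\gamma$. Applying (8) to this collection completes the proof of (ii).

(iii) It suffices to treat finite $r$, since the case $r=\infty$ follows by letting $r$ grow. Put $M=\min\{k-1,\lceil r\delta/q\rceil\}$, and let $\mathcal C,w$ attain $F(M,\delta)=\log\tau$. Set
$$t=\frac{\tau}{3+q/(r\delta)},\qquad\mathcal D=\Big\{y:\max_{x\in\mathcal C}W(y|x)\ge tQ(y)\Big\}.$$
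Partition $\mathcal D$ into maximum-likelihood decoding regions $\mathcal D_x$, $x\in\mathcal C$. Define the budgets $c_x=W(\mathcal D_x|x)/t$, which satisfy $c_x\ge Q(\mathcal D_x)$. Outcomes outside $\mathcal D$ contribute at most $t\delta$ to the sum in (6). Therefore
$$\sum_xc_x\ge\frac{\delta(\tau-t)}t=2\delta+\frac qr\ge\delta+\frac{Mq}r.\tag{9}$$

Start with the cells $\mathcal A_x=\mathcal D_x\times[r]$. Go through the pairs $(y,u)$ with $y\notin\mathcal D$ and $Q(y)\le q$. Each has probability at most $q/r$. Add each pair to some cell $\mathcal A_x$ whose probability then remains at most $c_x$, if such a cell exists.

If every pair is placed, the cells cover the event $\{Q(Y)\le q\}$, so their total probability is at least $\delta$. If some pair cannot be placed, every cell has probability greater than $c_x-q/r$. By (9), their total probability is again at least $\delta$.

Let $Z$ be the index of the cell containing $(Y,U)$, with one extra symbol for all remaining pairs. This uses at most $k$ symbols. Since
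$$P_{Z|X=x}(x)\ge W(\mathcal D_x|x)=tc_x\ge tP_Z(x),$$
every nonempty cell has PML at least $\log t$. ∎

**Definition 2 (Effective alphabet size).** Let
$$q_\delta=\min\{q:\mathbb P\{Q(Y)\le q\}\ge\delta\},\qquad M_\delta=\min\{k-1,\lceil r\delta/q_\delta\rceil\}.$$

We have $\mathbb P\{Q(Y)<q_\delta\}<\delta$. Hence, whenever $\delta<\frac12$ and $q_\delta\le r\delta$, Theorem 1 yields
$$\varepsilon_{k,r}(2\delta)\le F(M_\delta,\delta)\le\varepsilon_{k,r}(\delta)+\log4.$$
The proof also explains the role of the coins. They cut likely outcomes into pieces small enough to be attached to rare, revealing ones.

## IV. The Bounded Envelope of Memoryless Mechanisms

Let $(X_i,Y_i)$, $i\in[n]$, be i.i.d. copies of $(X,Y)$. Write $\varepsilon^{(n)}_{k,r}$ for the bounded envelope with secret $X^n$ and output $Y^n$. The post-processing may act on all records jointly. From now on, $q_\delta$ and $M_\delta$ are computed from $Q^n$, while $G$ refers to one record.

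For $m,E\ge0$, define
$$\Lambda(m,E)=\min_{0\le a\le b\le1}\big[G(a,b)+am+bE\big].\tag{10}$$
The weights $(a,b-a,1-b)$ range over a simplex, and the $f_j$ are concave. The minimax theorem therefore gives
$$\Lambda(m,E)=\max_V\min\big\{f_1(V)+m+E,\ f_2(V)+E,\ f_3(V)\big\}.\tag{11}$$
The function $\Lambda$ is non-decreasing and 1-Lipschitz in each argument. By (3), it is constant in $m$ for $m\ge\log|\mathcal X|$. We denote that value by $\Lambda(\infty,E)$.

**Theorem 2.** *Let $\kappa=\max_yQ(y)/\min_yQ(y)$. There is a constant $K$, depending only on $P_{XY}$, such that for all $n,k,r$ and all $\delta\in(0,1)$,*
$$-K\log(n+1)\le\varepsilon^{(n)}_{k,r}(\delta)-n\Lambda\Big(\frac{\log M_\delta}n,\frac{\log(1/\delta)}n\Big)\le\log\frac{\kappa(n+1)}{1-\delta}.$$

The proof uses the following coding lemma. It extends the strong converse exponent of Arimoto [7] and of Dueck and Körner [8] to a false-alarm constraint. We allow several reference distributions for use in Section IV-C.

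**Lemma 2.** *Let $(Q_s)_{s\in\mathcal S}$ be a finite family of positive distributions on $\mathcal Y$. Define $\Lambda_{\mathcal S}$ by (10), with $G$ replaced by $\max_sG_{Q_s}$. Let $F_{s^n}$ be the quantity (6) for the channel $W^n$ and the reference $Q_{s^n}=\prod_iQ_{s_i}$. Then, for all $n,M,\delta$,*
$$0\le n\Lambda_{\mathcal S}\Big(\frac{\log M}n,\frac{\log(1/\delta)}n\Big)-\max_{s^n}F_{s^n}(M,\delta)\le K_0\log(n+1),$$
*where $K_0$ depends only on $W$ and the family.*

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* We use Lemma 2 with the single reference $Q$. Let $Q_{\min}=\min_yQ(y)$.

**Lower bound.** Suppose first that $\delta\le Q_{\min}^n$. The indicator of a sequence with the largest PML shows that $\varepsilon^{(n)}_{k,r}(\delta)\ge n\ell_{\max}$. This suffices, because $\Lambda\le\ell_{\max}$.

For $\delta>Q_{\min}^n$, we claim that $q_\delta\le\kappa\delta$. This is clear if $q_\delta=Q_{\min}^n$. Otherwise, take a sequence of probability $q_\delta$. One of its letters has probability above $Q_{\min}$; replace it by a letter of probability $Q_{\min}$. The new sequence has probability in $[q_\delta/\kappa,q_\delta)$, so
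$$q_\delta/\kappa\le\mathbb P\{Q^n(Y^n)<q_\delta\}<\delta.$$
Theorem 1(iii) now gives $\varepsilon^{(n)}_{k,r}(\delta)\ge F(M_\delta,\delta)-\log(3+\kappa)$, and Lemma 2 gives the lower bound.

**Upper bound.** Let $\mathcal E=\{y^n:Q^n(y^n)<q_\delta/\kappa\}$ and $p=Q^n(\mathcal E)$, so that $p<\delta$. Obtain $Y^{(i)}$ from $Y^n$ by resampling coordinate $i$ independently. The Efron–Stein inequality [14, Thm. 3.1], applied to the indicator of $\mathcal E$, states that
$$p(1-p)\le\sum_{i=1}^n\mathbb P\{Y^n\notin\mathcal E,\ Y^{(i)}\in\mathcal E\}.$$
Changing one letter changes the probability of a sequence by a factor of at most $\kappa$. Each event on the right therefore implies $q_\delta/\kappa\le Q^n(Y^n)<q_\delta$, and so has probability at most $\delta-p$. Hence $p(1-\delta)\le n(\delta-p)$, which gives
$$\delta-p\ge\frac{\delta(1-\delta)}{n+1}.$$

We may thus apply Theorem 1(ii) with
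$$q=\frac{q_\delta}\kappa,\qquad\gamma=\frac{\delta(1-\delta)}{\kappa(n+1)}.$$
Since $\gamma/q\le\delta/q_\delta$, we obtain $\varepsilon^{(n)}_{k,r}(\delta)\le F(M_\delta,\gamma)$. Inequality (7) and Lemma 2 finish the proof. ∎

For finite $k$, Theorem 1(i) and Lemma 2 also give a bound with no error term:
$$\varepsilon^{(n)}_{k,r}(\delta)\le nG(a,b)+a\log k+b\log\frac1\delta,\qquad 0\le a\le b\le1.$$
With $n=1$, this applies to every finite mechanism. Its corners $(0,0)$, $(0,1)$ and $(1,1)$ are the three bounds in (2).

### A. Leakage Rates

For a distribution $T$ on $\mathcal Y$, let $j(T)=\sum_yT(y)\log(1/Q(y))$, and set
$$J(E)=\max\{j(T):D(T\|Q)\le E\}.$$
In particular, $J(0)=H(Y)$.

**Corollary 1.** *Suppose $\frac1n\log k_n\to R$ and $\frac1n\log r_n\to\rho$, with $R,\rho\in[0,\infty]$. Suppose also that $\frac1n\log(1/\delta_n)\to E<\infty$ and $\limsup_n\delta_n<1$. Then*
$$\lim_{n\to\infty}\frac1n\varepsilon^{(n)}_{k_n,r_n}(\delta_n)=\Lambda\big(\min\{R,[\rho+J(E)-E]^+\},\,E\big).\tag{12}$$
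*For $E=0$, this equals (1).*

*Proof:* By Theorem 2, it suffices to show that $u_n=\frac1n\log(1/q_{\delta_n})$ tends to $J(E)$. Let $T_n$ be the type of $Y^n$. Then $u_n$ is the largest $u$ with $\mathbb P\{j(T_n)\ge u\}\ge\delta_n$.

If $u>J(E)$, the compact set $\{T:j(T)\ge u\}$ is empty or has minimum divergence from $Q$ greater than $E$. Sanov's theorem gives $u_n<u$ for large $n$.

Now let $u<J(E)$. If $E>0$, mix a maximizer in the definition of $J(E)$ with a small amount of $Q$. This gives $T$ with $j(T)>u$ and $D(T\|Q)<E$, so Sanov's theorem yields $u_n\ge u$ for large $n$. If $E=0$, the law of large numbers gives the same conclusion. This proves (12).

By (3) and (4), $G(a,b)$ is non-increasing in $b$. At $E=0$ we may therefore take $b=1$ in (10), which gives (1). ∎

At fixed $\delta$, every subexponential $k$ gives rate zero. Thus the $k$-ary lower bounds suggested in [1] need exponentially many symbols to capture a positive fraction of the envelope. For $Y=X$ and $R=\infty$, the rate is $\min\{H(X)+\rho,\log|\mathcal X|\}$, so each random bit adds a full bit of leakage until saturation.

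The rate (1) can be approached in linear time. Fix a large block length and an optimal map for that block at level $1-\eta$. Since PML is nonnegative, its mean is at least $1-\eta$ times its $(1-\eta)$-quantile. Apply the map to consecutive blocks with fresh seeds. PML adds over independent blocks, so the law of large numbers gives a rate arbitrarily close to (1).

Because Theorem 2 is uniform, it also gives finer asymptotics.

**Corollary 2.** *Let $\sigma^2=\operatorname{Var}[\log Q(Y)]$, and let $\Phi$ be the standard normal CDF. For fixed $\delta\in(0,1)$, the deterministic envelope satisfies*
$$\varepsilon^{(n)}_{\infty,1}(\delta)=\min_{1\le\alpha\le\infty}\Big[\frac{nH(Y)+\sigma\sqrt n\,\Phi^{-1}(1-\delta)}\alpha+\Big(1-\frac1\alpha\Big)nC_\alpha\Big]+O(\log n).$$

*Proof:* The Berry–Esseen theorem gives $\log(1/q_\delta)=nH(Y)+\sigma\sqrt n\,\Phi^{-1}(1-\delta)+O(1)$; the case $\sigma=0$ is immediate. Also $\log M_\delta=\log(1/q_\delta)+O(1)$. Apply Theorem 2 and the Lipschitz property of $\Lambda$. ∎

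### B. The Cost of Reaching the Envelope

Let $Q^\star(y)=e^{-\mathcal L}\max_xW(y|x)$. Let $\mathcal V^\star$ consist of the distributions $V$ with $V_Y=Q^\star$ that are supported on pairs satisfying $W(y|x)=\max_{x'}W(y|x')$. Define
$$R_\star=\min_{V\in\mathcal V^\star}I_V(X;Y),\qquad E_\star=D(Q^\star\|Q).$$
Joudeh and Tan [9] identified $R_\star$ as the rate at which the strong converse exponent reaches slope one. The first step of the next proof is their Lemma 2.

**Theorem 3.** *Consider the setting of Corollary 1.*

*(i) If $E\le E_\star$, the limit (12) equals the rate $\Lambda(\infty,E)$ of the full envelope if and only if*
$$R\ge R_\star\qquad\text{and}\qquad\rho\ge R_\star+E-J(E).$$

*(ii) If $E\ge E_\star$, the limit (12) equals $\Lambda(R,E)$ for every $\rho\ge0$.*

*In particular, at fixed $\delta$, the deterministic and full envelopes have the same rate if and only if $H(Y)\ge R_\star$.*

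*Proof:* We have
$$f_2(V)=\mathcal L-D(V_Y\|Q^\star)-\mathbb E_V\log\frac{\max_xW(Y|x)}{W(Y|X)}\le\mathcal L,$$
with equality exactly on $\mathcal V^\star$. On that set, (3) gives $f_1=\mathcal L-I_V(X;Y)$ and $f_3=\mathcal L+E_\star$.

(i) By (11), $\Lambda(m,E)\le\mathcal L+E$. Since $E\le E_\star$, equality holds exactly when some $V\in\mathcal V^\star$ has $I_V(X;Y)\le m$, that is, when $m\ge R_\star$.

The segment from $Q$ to $Q^\star$ contains a distribution $T$ with $D(T\|Q)=E$. Hence $J(E)\ge H(T)+E\ge E$. The positive part in (12) can therefore be removed, and the claim follows.

(ii) Put $m_0=[J(E)-E]^+$. By monotonicity in $m$, it suffices to prove $\Lambda(m_0,E)=\Lambda(\infty,E)$. Let $V$ attain
$$\Lambda(\infty,E)=\max_V\min\{f_2(V)+E,\ f_3(V)\}.$$

Suppose $D(V_Y\|Q)>E$. Move $V$ along a segment toward a point of $\mathcal V^\star$ until the divergence equals $E$, which is possible because $E_\star\le E$. By concavity, $f_2$ is no smaller at the new point, and there $f_3=f_2+E$. The new point is therefore also optimal.

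We may thus assume $D(V_Y\|Q)\le E$, so that $\Lambda(\infty,E)=f_3(V)\le f_2(V)+E$. Moreover,
$$f_1(V)+m_0+E\ge\mathbb E_V\log W(Y|X)+j(V_Y)=f_3(V).$$
By (11), $\Lambda(m_0,E)\ge f_3(V)$, as required. ∎

### C. The Worst-Case Prior

Suppose all entries of $W$ are positive, as is the case under local differential privacy. Let $\hat\varepsilon^{(n)}_k(\delta)$ be the supremum of $\varepsilon_{k,\infty}(\delta)$ for the channel $W^n$ over all full-support priors on $\mathcal X^n$. The records may now be dependent.

Put $\hat G=\max_{x'}G_{W(\cdot|x')}$, and define $\hat\Lambda$ by (10) with $\hat G$ in place of $G$.

**Theorem 4.** *There is a constant $K$, depending only on $W$, such that for all $n,k,\delta$,*
$$0\le n\hat\Lambda\Big(\frac{\log k}n,\frac{\log(1/\delta)}n\Big)-\hat\varepsilon^{(n)}_k(\delta)\le K\log(n+1).\tag{13}$$
*Moreover, let $\alpha>1$ and $1\le\beta\le\alpha\le\infty$. Then $(1-1/\alpha)\mathcal L_{\alpha,\beta}$ is the smallest constant $c$ such that*
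$$\hat\varepsilon^{(n)}_k(\delta)\le nc+\frac1\alpha\log k+\frac1\beta\log\frac1\delta$$
*for all $n$, all finite $k$ and all $\delta\in(0,1)$.*

*Proof:* We use Lemma 2 with $\mathcal S=\mathcal X$ and $Q_s=W(\cdot|s)$.

Every output distribution $P_{Y^n}$ is a mixture of the $Q_{s^n}$. A test with mean at most $\delta$ under the mixture has mean at most $\delta$ under some component. Hence $F_{P_{Y^n}}\le\max_{s^n}F_{s^n}$. Together with Theorem 1(i) and Lemma 2, this gives the left inequality in (13).

For the right inequality, fix $s^n$. Choose a full-support prior so close to the point mass at $s^n$ that $P_{Y^n}\le2Q_{s^n}$. If $w$ is feasible for $Q_{s^n}$, then $w/2$ is feasible for $P_{Y^n}$. Theorem 1(iii) with $r=\infty$ gives
$$\hat\varepsilon^{(n)}_k(\delta)\ge F_{s^n}(k-1,\delta)-\log6.$$
Maximize over $s^n$, apply Lemma 2, and use $k-1\ge k/2$.

By (5) and (13), the stated value of $c$ is valid. To see that it is minimal, put $a=1/\alpha$ and $b=1/\beta$, and let $x',V$ attain $\hat G(a,b)$. Set
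$$m=I_V(X;Y),\qquad E=D(V_Y\|W(\cdot|x')).$$
By (3), the three terms in (11), computed with reference $W(\cdot|x')$, are equal at $V$. Each therefore equals their weighted average $\hat G(a,b)+am+bE$. Consequently,
$$\hat\Lambda(m,E)\ge\hat G(a,b)+am+bE.$$
Take $k=\lceil e^{nm}\rceil+1$ and $\delta=e^{-nE}/2$ in (13). Letting $n\to\infty$ shows that every valid $c$ is at least $\hat G(a,b)$. ∎

Thus $1/\alpha$ is the leakage charged per nat of output, and $1/\beta$ is the leakage charged per unit of $\log(1/\delta)$.

## V. Applications

Throughout this section, $\delta$ is fixed.

### A. Randomized Response Mechanism

Let $\mathcal X=\mathcal Y=[d]$ and $\varepsilon_0>0$. The mechanism reports the true letter with probability $p=e^{\varepsilon_0}/(e^{\varepsilon_0}+d-1)$, and each other letter with probability $pe^{-\varepsilon_0}$. With $h_2$ the binary entropy, define
$$\phi(t)=\log d-h_2(t)-t\log(d-1).$$
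Let $\phi^{-1}$ be the inverse of its decreasing restriction to $[0,1-1/d]$. The Shannon capacity is $C_1=\phi(1-p)$.

**Corollary 3.** *Let $m=\min\{R,\,H(Y)+\rho,\,\log d\}$. The leakage rate of randomized response is*
$$\begin{cases}m,&m\le C_1,\\ \log(dp)-\varepsilon_0\,\phi^{-1}(m),&m\ge C_1.\end{cases}$$
*The full envelope rate is reached if and only if $R\ge\log d$ and $\rho\ge\log d-H(Y)$. Hence deterministic post-processing falls short for every nonuniform prior.*

*Proof:* Let $t=V\{X\ne Y\}$. Then $\mathbb E_V\log W(Y|X)=\log p-\varepsilon_0t$. We have $H_V(Y)\le\log d$, and Fano's inequality gives $H_V(Y|X)\le\log d-\phi(t)$. Both bounds are attained by a uniform input with symmetric errors. Since $f_3\ge f_2$, formula (11) becomes
$$\Lambda(m,0)=\max_{0\le t\le1}\min\big\{m-D_2(t\|1-p),\ \log(dp)-\varepsilon_0t\big\},$$
where $D_2$ is binary relative entropy. The first term minus the second equals $m-\phi(t)$.

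If $m\le C_1$, the choice $t=1-p$ attains the upper bound $m$. If $m\ge C_1$, the two terms meet at $t_m=\phi^{-1}(m)\le1-p$. The first increases on $[0,t_m]$ and the second decreases everywhere, so $t_m$ is optimal.

The rate equals $\log(dp)$ exactly when $m=\log d$. Finally, $Q$ is uniform only when the prior is uniform. ∎

For $d=2$, $p=3/4$ and $P_X=(0.1,0.9)$, the rates are as follows.

| Post-processing | Leakage (bits per record) |
|---|---|
| Any fixed number of output symbols | $0$ |
| None ($Z=Y^n$, with rate $\mathbb E[\ell(Y)]$) | $0.466$ |
| Best deterministic map | $0.560$ |
| Best map with $0.119$ random bits per record | $0.585$ |
| Unrestricted | $0.585$ |

### B. PML-extremal Mechanisms

Take the uniform prior on $[d]$ and $0<\varepsilon<\log\frac d{d-1}$. The PML-extremal mechanism [15] has $W(y|x)=e^\varepsilon/d$ for $y\ne x$, and a smaller diagonal entry. Here $Q^\star=Q$, so $E_\star=0$ and coins do not improve the rate at any output budget.

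The set $\mathcal V^\star$ consists of the distributions with $Y$ uniform and $X\ne Y$. These satisfy $H_V(Y|X)\le\log(d-1)$, with equality for the uniform off-diagonal distribution. Hence $R_\star=\log\frac d{d-1}$, in agreement with [9, Sec. IV-A].

By Theorem 3, the envelope rate $\varepsilon$ is reached with about $1/d$ nats of output per record, and with no smaller rate than $R_\star$. Randomized response needs $\log d$ nats.

## VI. Other Related Works

The closest works are [1] and [2]. For bounded adversaries, they treat binary post-processing, building on [3], and deterministic post-processing of one Gaussian output. Mixing a revealing outcome with part of another outcome appears in the proofs of Theorems 2 and 5 of [1]. Pooling outcomes until a posterior threshold binds is also the basic construction of Bayesian persuasion [12]. Theorem 1 carries out this pooling with indivisible pieces and a limited number of cells.

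Without its false-alarm constraint, Lemma 2 is the classical result of [7], [8], and $m-\Lambda(m,0)$ is their strong converse exponent. Our proof uses the standard tools of that theory. Decoding with a false-alarm constraint was studied by Merhav [13], who derived random coding error exponents. Probability bounds in terms of Rényi information appear in [16].

The measures $\mathcal L_{\alpha,\beta}$ and their guessing interpretation are due to [6]. Theorem 4 characterizes them as the best constants in linear bounds, in the manner of Csiszár's generalized cutoff rates [10].

## VII. Conclusions and Future Work

For memoryless mechanisms, we determined the PML envelope under arbitrary limits on randomness and output size, up to a logarithmic term. A limit on randomness acts as a limit on output size. The resulting tradeoff between leakage, output size and failure probability is described by a two-parameter Rényi family.

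We have not determined the coefficient of $\log n$, and the upper bound in Theorem 2 weakens as $\delta\to1$. Theorem 3 characterizes equality of rates; exact equality of the deterministic and full envelopes at finite $n$ is a separate question. Theorem 1 requires no independence, so it may also be useful for mechanisms with memory.

## Appendix A: Proof of Lemma 1

The objective in (4) equals
$$bH_V(Y)+aH_V(X|Y)-aH_V(X)+\mathbb E_V\log W(Y|X)-(1-b)\mathbb E_V\log Q(Y).$$
We use the identity $-H_V(X)=\max_P\mathbb E_V\log P(X)$ and the Gibbs formula
$$\max_T\big[cH(T)+\mathbb E_Tg\big]=c\log\sum_ze^{g(z)/c},\qquad c>0.$$

Let $a>0$ and fix $P$. For each $y$, maximizing the terms involving $V_{X|Y=y}$ gives $a\log\sum_xP(x)W(y|x)^\alpha$. Maximizing next over $V_Y$, with $c=b$, and then over $P$ gives the stated expression.

For $a=0$, it is optimal to concentrate $V_{X|Y=y}$ on a maximizer of $W(y|\cdot)$. If $b>0$, apply the Gibbs formula to $V_Y$. If $b=0$, the objective is linear and is maximized by a point mass. ∎

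## Appendix B: Proof of Lemma 2

Extend $V$ to a distribution of $(S,X,Y)$. In $f_1$ and $f_2$, condition the entropies on $S$. In $f_3$, replace $Q$ by $Q_S$. The three functions remain continuous and concave. The objective in (4) becomes an average over $S$, so its maximum is $\max_sG_{Q_s}(a,b)$. By the minimax theorem, (11) holds for $\Lambda_{\mathcal S}$ with these extended functions.

Both quantities compared in the lemma are constant for $M\ge|\mathcal X|^n$. We may therefore assume that $M$ is finite.

**Converse.** Fix $s^n$, and let $\mathcal C,w$ attain $F_{s^n}(M,\delta)$. Let $\hat x(y^n)$ be a maximum-likelihood codeword, and put
$$\Sigma=\sum_{y^n}w(y^n)W^n(y^n|\hat x(y^n))>0.$$
Let $\tilde Y^n$ have probabilities proportional to these summands. Set $\tilde X^n=\hat x(\tilde Y^n)$ and $A=\mathbb E\log W^n(\tilde Y^n|\tilde X^n)$. Then
$$\log\Sigma=H(\tilde Y^n)+\mathbb E\log w(\tilde Y^n)+A.$$
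This gives three inequalities:
$$\begin{aligned}
\log\Sigma&\le\log M+H(\tilde Y^n|\tilde X^n)+A,\\
\log\Sigma&\le H(\tilde Y^n)+A,\\
\log\Sigma&\le\log\delta+A-\mathbb E\log Q_{s^n}(\tilde Y^n).
\end{aligned}$$
The first two use $w\le1$, and the first also uses $H(\tilde X^n)\le\log M$. The third follows from Jensen's inequality:
$$H(\tilde Y^n)+\mathbb E\log\big(w(\tilde Y^n)Q_{s^n}(\tilde Y^n)\big)\le\log\sum_{y^n}w(y^n)Q_{s^n}(y^n)\le\log\delta.$$

Combine the three inequalities with weights $a$, $b-a$ and $1-b$. Since $H(\tilde Y^n|\tilde X^n)\le\sum_iH(\tilde Y_i|\tilde X_i)$ and $H(\tilde Y^n)\le\sum_iH(\tilde Y_i)$, definition (4) gives
$$\log\Sigma\le a\log M+(1-b)\log\delta+\sum_{i=1}^nG_{Q_{s_i}}(a,b).$$
Subtract $\log\delta$, bound each summand by $\max_sG_{Q_s}(a,b)$, and minimize over $(a,b)$. This proves the left inequality.

**Achievability.** All implied constants below depend only on $W$ and $(Q_s)$. Take an optimizer in (11) at $m=\frac1n\log M$ and $E=\frac1n\log(1/\delta)$. Round it to an $n$-type $V$ without enlarging its support, changing each entry by at most $1/n$. Each $nf_j$ changes by $O(\log(n+1))$.

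Fix $s^n$ of type $V_S$. Let $\mathcal T$ be the set of $y^n$ such that $(s^n,y^n)$ has type $V_{SY}$. Draw $M$ codewords independently and uniformly among the $x^n$ such that $(s^n,x^n)$ has type $V_{SX}$. Say that a codeword *covers* $y^n\in\mathcal T$ if $(s^n,x^n,y^n)$ has type $V$.

The probability $\pi$ that one codeword covers $y^n$ is the same for every $y^n\in\mathcal T$. The standard bounds on conditional type classes [11, Lemma 2.5] give
$$\log|\mathcal T|\ge nH_V(Y|S)-O(\log(n+1)),$$
$$\log\pi\ge-nI_V(X;Y|S)-O(\log(n+1)).$$
Each $y^n\in\mathcal T$ is covered with probability $1-(1-\pi)^M\ge\frac12\min\{1,M\pi\}$. Hence some codebook covers a set $\mathcal D\subseteq\mathcal T$ with
$$|\mathcal D|\ge\tfrac12\min\{1,M\pi\}\,|\mathcal T|.$$

Every $y^n\in\mathcal D$ has likelihood $\omega=\exp(n\mathbb E_V\log W(Y|X))$ under some codeword. Its reference probability is $\chi=\exp(n\mathbb E_V\log Q_S(Y))$. The test
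$$w=\min\Big\{1,\frac{\delta}{|\mathcal D|\chi}\Big\}\mathbf 1_{\mathcal D}$$
is therefore feasible, and
$$\begin{aligned}
F_{s^n}(M,\delta)&\ge\min\Big\{\log\frac{|\mathcal D|\omega}\delta,\ \log\frac\omega\chi\Big\}\\
&\ge\min\Big\{nf_1(V)+\log\frac M\delta,\ nf_2(V)+\log\frac1\delta,\ nf_3(V)\Big\}-O(\log(n+1)).
\end{aligned}$$
By the choice of $V$, this is at least $n\Lambda_{\mathcal S}(m,E)-O(\log(n+1))$. ∎
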